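\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\cF}{\mathcal F}
\newcommand{\cT}{\mathcal T}
\newcommand{\cX}{\mathcal X}
\newcommand{\sG}{\mathsf G}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\tp}{\mathrm{top}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Lip}{Lip}

\title{Enclosing Nonlinear Dynamics with High Confidence:\\ A Short Proof of Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of the convergence theorem of Batko, Gameiro, Hung, Kalies, Mischaikow, and Vieira: with enough data and a fine cell complex, the graph of a Gaussian process (GP) surrogate lies with high probability in a combinatorial enclosure with small fibers. The original proof combines a Lipschitz hypothesis with a variance estimate from kernel approximation theory. We show that the Lipschitz hypothesis alone controls the variance, by an elementary property of the normal distribution. The argument also makes the sample size independent of the cell complex in dimension one, and whenever the confidence ellipsoids have comparable axes. An example shows that this independence can fail in dimension two.
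\end{abstract}

\section{Introduction}
\label{sec:intro}

We simplify the convergence proof for the method of Batko et al.\ \cite{batko}, which uses a statistical surrogate and the Conley index to describe an unknown dynamical system on a compact set $X\subset\R^d$. The input is a data set $\cT=\{(x_n,y_n)\mid n=1,\dots,N\}$. The output is a statement about fixed points, periodic orbits, connecting orbits, or chaos, together with a confidence level. The method rests on one assumption and proceeds in three steps.

\begin{description}
\item[A.] The data are values $y_n=f(x_n)$ of a continuous realization $f$ of a GP with kernel $k(\cdot,\cdot;\theta)$.
\item[Step 1.] Estimate the parameters and condition on $\cT$ to obtain a GP $g$.
\item[Step 2.] Decompose $X$ into a cell complex $\cX$. From confidence ellipsoids at the vertices build a set $\tilde G$ meant to contain the graph $\sG(g)$, and compute Conley indices from it.
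\item[Step 3.] Adjust the enclosure so as to raise the confidence without losing the dynamics.
\end{description}
As in \cite[Section 2]{batko}, the data are noise-free. Noise is discussed in Section~\ref{sec:examples}.

The main result of \cite{batko}, Theorem 4.1 there, says that $\tilde G$ can be made both thin and likely to contain $\sG(g)$. Its hypothesis is that $g$ is Lipschitz with high probability. The central task is to show that the ellipsoids shrink. For this \cite{batko} invokes the variance bound of de Freitas, Smola, and Zoghi \cite[Proposition 1]{freitas}, extends it to vector outputs, and combines it with a theorem on random covers \cite{alvarado}.

Our proof uses neither result. If $g$ is $L$-Lipschitz and $x$ is within $t/L$ of a sample point $x_n$, then $g(x)$ is within $t$ of the known value $y_n$. A normal variable that is likely to fall in $[-t,t]$ has mean and standard deviation of size at most $t$. This controls the ellipsoids at all points at once, in any dimension, with no computation involving the kernel.

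The remaining steps are elementary and not new. The passage from vertices to cells is that of \cite[Lemma 4.3]{batko}, a device also used in \cite{lederer19}. The use of a common vertex to bound a fiber comes from \cite[Lemma 4.5]{batko}, and the covering estimate is the usual union bound. Confining a Lipschitz function by its values at nearby points is classical in global optimization (see \cite[Section 1]{freitas}). For a fixed kernel, the contraction of a GP can also be obtained from kernel estimates at nearby sample points \cite{lederer21}, from martingale convergence \cite{bect}, or from uniform error bounds for kriging \cite{wang}. In another direction, Mischaikow and Thieme \cite{thieme} compute exact probabilities for the dynamics when $g$ consists of Brownian bridges.

Sections~\ref{sec:GP} and~\ref{sec:cells} give the definitions, and Section~\ref{sec:bounds} contains the theorem and its entire proof. Section~\ref{sec:examples} examines the hypotheses and the order of the quantifiers, and is not used in the proof.

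\section{Gaussian Process Surrogates and Confidence Ellipsoids}
\label{sec:GP}

In assumption {\bf A} the components of $f$ are $f_\ell\sim GP(\beta_\ell,\sigma_\ell^2k(\cdot,\cdot;\theta_\ell))$, where $k$ is a correlation kernel. The surrogate $g\colon X\to\R^d$ is this process, with estimates in place of the unknown parameters, conditioned on the data. We write $\PP$ for the joint law of $\cT$ and $g$, and $\PP_\cT$ for the predictive law of $g$ given $\cT$. Whichever estimator is used, $g$ is Gaussian under $\PP_\cT$ and $g(x_n)=y_n$ for all $n$.

Let $\Lip(g)\in[0,\infty]$ be the Lipschitz constant of $g$ on $X$. The smoothness assumption on the kernel in \cite[Theorem 4.1]{batko} is stated by reference to inequality (3) of that paper, namely
\[
\PP(\Lip(g)\le L)>\bigl(1-ae^{-(L/b)^2}\bigr)^{d^2}\qquad\text{for } L>L_0 .
\]
It is used there with constants independent of $N$, since $L$ is fixed before the sample size. We need only the following consequence:
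\begin{equation}
\label{eq:L}
\lim_{L\to\infty}\ \sup_N\ \PP(\Lip(g)>L)=0 .
\end{equation}

Let $\mu(x)$ and $\Sigma(x)$ be the predictive mean and covariance matrix of $g(x)$, and let $\lambda_-(x)$ and $\lambda_+(x)$ be the smallest and largest eigenvalues of $\Sigma(x)$. For $c>0$ the \emph{confidence ellipsoid} is
\[
E(x,c):=\{\mu(x)+\Sigma(x)^{1/2}z\mid z\in\R^d,\ \|z\|^2<c\}.
\]
When $\Sigma(x)$ is invertible, this is the set of points of $\R^d$ at squared Mahalanobis distance less than $c$ from $\mu(x)$. Its semiaxes lie between $\sqrt{c\lambda_-(x)}$ and $\sqrt{c\lambda_+(x)}$.

Fix $\delta\in(0,1)$ and a finite set $S\subset X$. We call a function $r\colon S\to(0,\infty)$, which may depend on the data, \emph{admissible} if for every $\cT$
\begin{equation}
\label{eq:conf}
\PP_\cT\bigl(g(v)\in E(v,r(v))\text{ for all }v\in S\bigr)\ge1-\delta/2 .
\end{equation}
By the union bound, the constant function equal to the $\chi^2_d$ quantile of order $1-\delta/(2\#S)$ is admissible. We denote it by $r_S$.

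\section{Cell Complexes and the Enclosure of Dynamics}
\label{sec:cells}

Let $X\subset\R^d$ be a compact regular CW complex, indexed by a cell complex $\cX$ whose maximal cells $\cX^\tp$ are $d$-dimensional. We write $|\xi|$ for the closed cell indexed by $\xi$, $\diam(\cX)$ for the largest diameter of a cell, and $S$ for the set of vertices. Two basic properties are used. First, $X$ is the closure of its interior, since open $d$-cells are open in $\R^d$. Second, the closed cells containing a given point $x$ have a common vertex. Indeed, closed cells are subcomplexes, so any vertex of the smallest cell containing $x$ will do.

Let $B_z(U)$ be the set of points at distance at most $z$ from $U\subset\R^d$. Given $L>0$ and $r\colon S\to(0,\infty)$, the construction in \cite[(5)--(7)]{batko} is as follows. For $\xi\in\cX^\tp$ put
\[
Q(\xi):=\bigcap_{v\in S\cap|\xi|}B_{L\diam|\xi|}\bigl(E(v,r(v))\bigr),
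\qquad
\cF(\xi):=\{\xi'\in\cX^\tp\mid |\xi'|\cap Q(\xi)\ne\emptyset\},
\]
let $|\cF(\xi)|$ be the union of the closed cells in $\cF(\xi)$, and set
\begin{equation}
\label{eq:G}
\tilde G:=\bigcup_{\xi\in\cX^\tp}|\xi|\times\bigl(Q(\xi)\cup|\cF(\xi)|\bigr),
\qquad
\tilde G_x:=\{y\mid (x,y)\in\tilde G\}.
\end{equation}
Morse graphs and Conley indices are computed from the multivalued map $\cF$. Their interpretation is explained in \cite[Section 3 and Remark 4.2]{batko} and is not needed below.

\section{Probabilistic Bounds Using Lipschitz Sample Paths}
\label{sec:bounds}

\begin{thm}
\label{thm:main}
Let $\cT$ satisfy assumption {\bf A} with $x_1,\dots,x_N$ i.i.d.\ uniform on $X$, let $g$ be the surrogate of {\bf Step 1}, and assume \eqref{eq:L}. Given $\alpha>0$ and $\delta\in(0,1)$, take any $L>0$ with $\sup_N\PP(\Lip(g)>L)\le\delta^2/20$, and put $\varepsilon_0=\alpha/(4(L+1))$. If $\diam(\cX)<\varepsilon_0$, then there are $n_0$ and an admissible $r$ such that for all $N>n_0$ the set \eqref{eq:G} satisfies
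\begin{equation}
\label{eq:main}
\PP\Bigl(\sup_{x\in X}\diam(\tilde G_x)<\alpha\Bigr)>1-\delta
\quad\text{and}\quad
\PP\bigl(\sG(g)\subset\tilde G\bigr)>1-\delta .
\end{equation}
More precisely:
\begin{enumerate}
\item[(a)] For each constant $R>0$, one $n_0$ serves for all such complexes and all admissible $r\le R$.
\item[(b)] Suppose there is $\kappa\ge1$ such that, for all large $N$, with probability at least $1-\delta/2$
\begin{equation}
\label{eq:round}
\lambda_+(x)\le\kappa^2\lambda_-(x)\quad\text{for all }x\in X .
\end{equation}
(This is automatic if $d=1$.) Then one $n_0$ serves for all such complexes, each with a suitable admissible $r$.
\end{enumerate}
\end{thm}

\begin{rem}
\label{rem:order}
The first assertion follows from (a) with $r=R=r_S$. In the wording of \cite[Theorem 4.1]{batko}, $n_0$ precedes $\cX$. The proof there, however, fixes $\cX$ and $R=\max r$ before choosing the sample size, so the statement it addresses is (a). Part (b) gives the stronger order of quantifiers. The last example in Section~\ref{sec:examples} shows that this stronger order is false without an additional hypothesis.
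\end{rem}

The proof needs one lemma, stated with the hypotheses and the constant $L$ of the theorem. It does not involve the cell complex.

\begin{lem}
\label{lem:band}
For every $t>0$ there is $n_0$ such that, for $N>n_0$, with probability greater than $1-\delta/2$ the data satisfy
\begin{equation}
\label{eq:band}
\sup_{x\in X}\lambda_+(x)\le t^2
\quad\text{and}\quad
\PP_\cT\Bigl(\sup_{x\in X}\|g(x)-\mu(x)\|\le2t\Bigr)\ge1-\delta/5 .
\end{equation}
\end{lem}

\begin{proof}
Cover $X$ by finitely many, say $m$, open balls of diameter $t/L$ centered in $X$. Each meets the interior of $X$, so each contains $x_1$ with probability at least some $p>0$. Let $A$ be the event that every ball contains a sample point and $\Lip(g)\le L$. For all large $N$,
\[
\PP(A^c)\le m(1-p)^N+\delta^2/20<\delta^2/10 .
\]
By Markov's inequality, with probability greater than $1-\delta/2$ the data satisfy $\PP_\cT(A)\ge1-\delta/5$. Fix such data. Since $\PP_\cT(A)>0$, every ball contains a sample point.

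Given $x\in X$, choose $x_n$ within $t/L$ of $x$. On $A$ we have
\begin{equation}
\label{eq:near}
\|g(x)-y_n\|=\|g(x)-g(x_n)\|\le t .
\end{equation}
Hence for each unit vector $u$ the normal variable $u\cdot(g(x)-y_n)$ lies in $[-t,t]$ with $\PP_\cT$-probability at least $4/5$. Its mean is its median, and so lies in $[-t,t]$. Its standard deviation $s$ is at most $t$, since otherwise the interval would have probability at most $2t/(s\sqrt{2\pi})<4/5$. As $u$ is arbitrary, $\|\mu(x)-y_n\|\le t$ and $\lambda_+(x)\le t^2$. With \eqref{eq:near}, this gives $\|g(x)-\mu(x)\|\le2t$ on $A$ for every $x$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that $\Lip(g)\le L$ and that $g(v)\in E(v,r(v))$ for all $v\in S$. If $x\in|\xi|$ with $\xi\in\cX^\tp$, then $\|g(x)-g(v)\|\le L\diam|\xi|$ for each vertex $v$ of $\xi$, so $g(x)\in Q(\xi)$. Thus for any admissible $r$ and any data,
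\begin{equation}
\label{eq:incl}
\PP_\cT\bigl(\sG(g)\subset\tilde G\bigr)\ge\PP_\cT(\Lip(g)\le L)-\delta/2 .
\end{equation}
Averaging over $\cT$ gives the second inequality in \eqref{eq:main}.

For the first inequality it is enough to have, with probability greater than $1-\delta$,
\begin{equation}
\label{eq:small}
r(v)\lambda_+(v)\le(\alpha/4)^2\quad\text{for all }v\in S .
\end{equation}
Indeed, let $v$ be a vertex common to all cells containing $x$. By \eqref{eq:G} and \eqref{eq:small}, every point of $\tilde G_x$ is within $\alpha/4+(L+1)\diam(\cX)<\alpha/2$ of $\mu(v)$.

(a) Lemma~\ref{lem:band} with $t=\alpha/(4\sqrt R)$ gives \eqref{eq:small}.

(b) Take $t=\alpha/(12\kappa)$. For large $N$, both \eqref{eq:round} and \eqref{eq:band} hold with probability greater than $1-\delta$. For such data put $r(v)=9t^2/\lambda_-(v)$, so that $E(v,r(v))$ contains the open ball of radius $3t$ about $\mu(v)$. (If $\lambda_-(v)=0$, then $\Sigma(v)=0$ and $g(v)=\mu(v)$, and we put $r(v)=1$.) Then \eqref{eq:band} gives \eqref{eq:conf}, and \eqref{eq:round} gives \eqref{eq:small}. For all other data put $r=r_S$.
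\end{proof}

\begin{rem}
The conclusion also holds for the predictive law. By \eqref{eq:incl}, the data sets for which we obtained small fibers satisfy $\PP_\cT(\sG(g)\subset\tilde G)>1-\delta$. If the Lipschitz bound is assumed under $\PP_\cT$ for every data set, then this inequality holds for every data set.
\end{rem}

\section{Examples}
\label{sec:examples}

We verify the hypotheses of Theorem~\ref{thm:main} in standard cases, and then justify the last claim of Remark~\ref{rem:order}. Throughout this section the components of $f$ are independent of each other and of the sample points.

\paragraph{Smooth Kernels}
Suppose that the $\theta_\ell$ are known and that $k$ is $C^4$ on $\R^d\times\R^d$. We check that \eqref{eq:L} holds whether $\beta_\ell$ and $\sigma_\ell^2$ are known or estimated by maximum likelihood. It suffices to treat one component, so we drop the index $\ell$.

A GP with constant mean and $C^4$ covariance has a version with $C^1$ paths (see \cite[Theorem 5]{ghosal}, the result cited in \cite{batko} for this purpose). Hence $\Lip(f)<\infty$ almost surely. Let $g_0$ be the surrogate built with the true parameters, and let $\mu_0$ be its mean. Averaged over the data, $g_0$ has the law of $f$ for every $N$, so it satisfies \eqref{eq:L}. The same is true of its reflection $2\mu_0-g_0$. Therefore $\mu_0$ and $g_0-\mu_0$ satisfy \eqref{eq:L} as well.

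Let $K=(k(x_i,x_j))$, assumed invertible as in \cite{batko}, and put $k(x)=(k(x,x_n))_n$ and $q=\one^TK^{-1}\one$. The estimator $\hat\beta=\one^TK^{-1}y/q$ minimizes $b\mapsto(y-b\one)^TK^{-1}(y-b\one)/N$, and $\hat\sigma^2$ is the minimum. Thus $\mathbb E\hat\sigma^2\le\sigma^2$, and $\sqrt q\,(\hat\beta-\beta)$ is centered normal with variance $\sigma^2$. The fitted surrogate can be realized as
\[
g=\mu_0+\frac{\hat\sigma}{\sigma}(g_0-\mu_0)+(\hat\beta-\beta)\bigl(1-k(\cdot)^TK^{-1}\one\bigr).
\]
The Cauchy--Schwarz inequality for the covariance of $f(x)-f(x')$ and $\one^TK^{-1}y$ gives
\[
|(k(x)-k(x'))^TK^{-1}\one|\le\sqrt{q\,(2-2k(x,x'))}\le C\sqrt q\,\|x-x'\|,
\]
where $C$ depends only on $k$ and $X$. So each of the three terms of $g$ satisfies \eqref{eq:L}.

\paragraph{Comparable Axes}
In the same setting, suppose that the components share one correlation kernel, or have Mat\'ern kernels with a common $\nu>2$ and arbitrary length scales. In the second case the spectral densities have bounded ratios. In both cases, therefore, the variances of $f_\ell(x)-\sum_nc_nf_\ell(x_n)$ for different $\ell$ are comparable, uniformly in the points and the coefficients. Minimizing over the $c_n$ gives \eqref{eq:round}. Estimation multiplies the $\ell$-th predictive variance by $\hat\sigma_\ell^2/\sigma_\ell^2$, which has law $\chi^2_{N-1}/N$ and tends to $1$ in probability. Hence part (b) applies in every dimension.

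\paragraph{Noisy Data}
Let $y_n=f(x_n)+\epsilon_n$ with independent, identically distributed, centered Gaussian noise, and let all parameters be known. In the proof of Lemma~\ref{lem:band} use balls of diameter $t/(2L)$, and let $\bar y_j$ be the average of the observations in the $j$-th ball. Add to $A$ the requirement that, for every $j$, $\|g-\bar y_j\|\le t$ on the part of $X$ in that ball. The pair $(\cT,g)$ has the law of $(\cT,f)$, and the averaged noise tends to zero in probability. So $\PP(A^c)<\delta^2/10$ still holds for large $N$. The rest of the proof is unchanged, with $\bar y_j$ in place of $y_n$.

\paragraph{Dependence on the Cell Complex}
Take $X=[0,1]^2$, $\alpha=1$, and $\delta=1/2$, and let $\cX_B$ be the grid of squares of side $2^{-B}$. We construct a stationary GP with smooth kernels and known parameters such that, for infinitely many $N$,
\begin{equation}
\label{eq:fail}
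\limsup_{B\to\infty}\ \PP\Bigl(\sup_{x\in X}\diam(\tilde G_x)<1\Bigr)\le\frac14 .
\end{equation}
Here $L$ and $r$ may depend on both $B$ and $\cT$. We require only that the probability in \eqref{eq:conf} be at least $1-\delta=1/2$, as in \cite[(2)]{batko}.

Let $f_1$ be centered with kernel $\exp(-\|x-x'\|^2)$. Write $s$ for the first coordinate of $x$. For even integers $2=M_1<M_2<\cdots$, to be chosen inductively, put
\[
f_2=\sum_{m\ge1}2^{-M_m}W_m,\qquad
\operatorname{Cov}\bigl(W_m(x),W_m(x')\bigr)=\frac1{M_m}\sum_{j=1}^{M_m}\cos2\pi j(s-s'),
\]
where the $W_m$ are independent centered GPs. Each $W_m$ is a trigonometric polynomial in $s$ of degree $M_m$. The covariance of $f_2$ is $C^\infty$, so \eqref{eq:L} holds. Every frequency $j\ge1$ occurs in $f_2$, so its values at points with distinct $s$ modulo $1$ have a nonsingular covariance matrix. Consequently, almost surely, the correlation matrices of the data are invertible, and so is $\Sigma$ at every rational point. Write $\Sigma=\operatorname{diag}(\tau_1^2,\tau_2^2)$.

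Fix $m\ge2$ and put $N=2M_{m-1}+1$, $M=M_m>2N$, and $a=2^{-M}$. Almost surely, trigonometric interpolation at the $N$ sample points provides continuous functions $c_n$ such that $W_1,\dots,W_{m-1}$ cancel from $f_2(x)-\sum_nc_n(x)f_2(x_n)$. The rest of the series has standard deviation at most $2a$ at each point. Hence
\[
\tau_2\le Ca\ \text{ on }X,\qquad C:=2\max_X\Bigl(1+\sum_n|c_n|\Bigr).
\]
Let $b$ be the minimum of $\tau_1$ on the bottom edge of $X$. Almost surely that edge contains no sample point, so $b>0$. Both $C$ and $b$ are functions of the sample points alone and do not depend on $M_m,M_{m+1},\dots$.

Let $p_i=(i/M,0)$ for $0\le i<M$. Fix the data, and suppose that for infinitely many $B$ all fibers have diameter less than $1$. In each of these grids choose a square containing $p_i$, and let $w_i$ be a vertex of that square at which $r$ is smallest. Then $r(w_i)\le b^{-2}$ for large $B$. Otherwise, by continuity of $\mu$ and $\Sigma$, the two points $\mu(p_i)\pm(1/2,0)$ would lie in all four ellipsoids of the square, and hence in $\tilde G_{p_i}$. So $g(w_i)\in E(w_i,r(w_i))$ implies $|g_2(w_i)-\mu_2(w_i)|\le Ca/b$. Letting $B\to\infty$ and using continuity of the paths, we obtain
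\begin{equation}
\label{eq:box}
\PP_\cT\bigl(|g_2(p_i)-\mu_2(p_i)|\le Ca/b\text{ for all }i\bigr)\ge1/2 .
\end{equation}

On the other hand, the $W_m(p_i)$ are independent standard normal variables, so the covariance matrix of the $f_2(p_i)$ is at least $a^2I$. Conditioning on at most $M/2$ values of $f_2$ subtracts a matrix of rank at most $M/2$. What remains is positive semidefinite with at least $M/2$ eigenvalues not less than $a^2$. Its trace shows that some $f_2(p_i)$ has conditional variance at least $a^2/2$. Starting from the $N$ observations, we expose $M/2-N$ such values one at a time. This bounds the probability in \eqref{eq:box} by $\rho^{M/2-N}$, where $\rho<1$ is the standard normal measure of $[-\sqrt2\,C/b,\sqrt2\,C/b]$.

The law of $\rho$ depends only on $N$. We can therefore choose $M=M_m$ so large that $\rho^{M/2-N}<1/2$ with probability at least $3/4$. For such data \eqref{eq:box} fails, so only finitely many grids have all fibers of diameter less than $1$. Fatou's lemma gives \eqref{eq:fail} for every $N=2M_{m-1}+1$. Thus no single $n_0$ serves for all sufficiently fine grids.

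\section{Concluding Remarks}
\label{sec:conclusions}

The proof uses three properties of the surrogate: it interpolates the data, its values are normally distributed, and it is Lipschitz with high probability. Correlated outputs and other estimators therefore need no separate argument. The resulting bound on the standard deviation is linear in the spacing of the sample points, whereas that of \cite{freitas} is quadratic, but the theorem requires no rate.

When $\theta$ is itself estimated, the uniformity in $N$ of the Lipschitz bound remains a hypothesis, here as in the proof in \cite{batko}. Neither paper derives it from the smoothness of the individual kernels. It would be useful to establish \eqref{eq:L} for the squared exponential kernel with a maximum likelihood length scale.

\end{document}
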